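# A sharp backtracking threshold for the semismooth Newton method on strongly monotone gradient equations, with application to nearly-separable QPs

Claude

*Autonomous unpublished manuscript*

**Abstract** The semismooth Newton method with backtracking on the squared residual is analyzed for strictly convex, nearly-separable quadratic optimization problems (QPs), for which this merit function is nonsmooth. Global convergence is shown to depend on the backtracking factor $\rho$. Suppose that the coupling constraints are equalities, that the dual function is strongly concave with condition number at most $\kappa$, where $\kappa>3$, and that each line search terminates, which can always be arranged. Then, with sufficient decrease parameter $\sigma$, the method solves every such problem from every starting point if and only if $\rho>1-4(2-\sigma)\kappa/(\kappa+1)^2$. Sufficiency holds for all semismooth gradient maps with this conditioning. No fixed factor works for all $\kappa$, but trial steplengths whose successive ratios tend to one do. Below the threshold, the method still solves these QPs for almost every right-hand side when started at a point of differentiability. With coupling inequalities and a strongly concave dual, convergence is proved above another explicit threshold, provided that the Fischer–Burmeister function is rounded on an arbitrarily small disc.

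**Keywords** Quadratic optimization problems · Dual decomposition · Semismooth Newton methods · Line search · Global convergence

**Mathematics Subject Classification** 49M15 · 49M27 · 65H10 · 90C20 · 90C33

## 1 Introduction

This paper concerns the quadratic optimization problem

$$
\begin{aligned}
\min_{x_1,\dots,x_N}\ &\sum_{i=1}^N\Big(\tfrac12x_i^TQ_ix_i+q_i^Tx_i\Big)\\
\text{s.t. }\ &\Big(\sum_{i=1}^NA_ix_i-b\Big)_{[\mathcal E]}=0,\qquad \Big(\sum_{i=1}^NA_ix_i-b\Big)_{[\mathcal I]}\le0,\\
&x_i\in\mathcal X_i\quad\text{for all } i\in\{1,\dots,N\},
\end{aligned}\tag{1.1}
$$

where each $Q_i$ is symmetric positive definite, each $\mathcal X_i$ is a nonempty polyhedron, and $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$. Given $\lambda\in\mathbb R^m$, let $x_i(\lambda)$ minimize $\frac12x_i^TQ_ix_i+(q_i+A_i^T\lambda)^Tx_i$ over $\mathcal X_i$. Problem (1.1) then reduces to the implicit complementarity problem (ICP)

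$$
F_{[\mathcal E]}(\lambda)=0,\qquad 0\le F_{[\mathcal I]}(\lambda)\perp\lambda_{[\mathcal I]}\ge0,\qquad\text{where}\quad F(\lambda):=b-\sum_{i=1}^NA_ix_i(\lambda).\tag{1.2}
$$

Curtis and Raghunathan [1] write (1.2) as an equation $\Phi(\lambda)=0$, compute a semismooth Newton direction, and try the steplengths $1,\rho,\rho^2,\dots$ until $\frac12\|\Phi\|^2$ decreases sufficiently. The blocks report solutions and sensitivities, but no objective values. Because $F$ has kinks, the usual global convergence theory does not apply, and a guarantee is anticipated in [1, Sect. 3.2] but not proved. Their implementation uses the rather large value $\rho=0.9$.

We ask whether this value matters. For a smooth merit function, it affects the cost of the method but not the convergence theory. Here, it turns out to decide whether the method converges.

Existing guarantees for nonsmooth Newton methods are mainly of two kinds.

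- *Guarantees under Additional Hypotheses.* Pang [10] shows that regular accumulation points of the damped method are solutions if the steplengths do not vanish, or if a strong derivative exists at the limit; see also [11]. The Fischer–Burmeister theory in [2] requires $F\in C^1$. These hypotheses exclude the case in which the steps shrink as the iterates approach a kink.
- *Guarantees for Modified Methods.* One can compute the direction from a model with an upper semicontinuity property [5], search along a piecewise linear path [9,13], add a projection step [15], or perform the line search on the dual objective [4].

We keep the Newton direction, the straight search, and the residual merit function, and we assume nothing about the accepted steplengths.

### 1.1 Damped Newton steps near a kink

When the Newton ray crosses a kink, the merit function can start to rise. The decrease already achieved pays for a small overshoot, so there is a window of acceptable steplengths just beyond the kink. Stepping deliberately past the first kink is an idea of Harker and Pang [6] for linear complementarity problems. Ordinary backtracking does not know where the kink is, and it can miss the window in every iteration.

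This suggests that finer backtracking should help. In several dimensions, however, many kinks can meet at a point, and the iterates might circle toward that point while crossing kinks at every step. The main task is to exclude this behavior.

### 1.2 Our approach

We use the fact that $F$ is the gradient of a convex function, although the algorithm never evaluates that function. We prove that if damped Newton iterates converge to a regular point that is not a solution, then *their directions converge*, whatever the steplengths are (Theorem 2.1). Stalling at such a point is therefore asymptotically one-dimensional.

Suppose that the coupling constraints are equalities and that the Jacobians of $F$ have eigenvalues in $[\mu,\kappa\mu]$, with $\mu>0$. We show that every run of the method ends at the solution after finitely many steps if

$$
\rho>\rho^*:=1-(2-\sigma)\frac{4\kappa}{(\kappa+1)^2}.\tag{1.3}
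$$

For $\kappa>3$ and $\rho\le\rho^*$, the method fails on an instance with $N=m=2$. The threshold is independent of the dimensions and of the number of kinks. As $\sigma\to0$, the largest admissible condition number tends to $7+4\sqrt3\approx13.9$ for $\rho=\frac12$, and to about $78$ for $\rho=0.9$. Trial steplengths such as $1,\frac12,\frac13,\dots$ work for every $\kappa$. Below the threshold, failure is exceptional and can be removed by randomizing the trial steplengths.

Our results for coupling inequalities are less complete. Every fixed $\rho$ again fails on some instance, but we do not claim that our sufficient threshold is sharp. Moreover, with the unrounded Fischer–Burmeister function, we cannot exclude a limit that lies on a kink of $F$ and also has $\lambda_{[j]}=F_{[j]}(\lambda)=0$ for some $j\in\mathcal I$. An arbitrarily small rounding removes this exception. We do not analyze the filter, the gradient fallback, or the proximal algorithm in [1].

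### 1.3 Notation

Components and submatrices are written as $x_{[j]}$, $x_{[S]}$, and $M_{[SS]}$. Norms are Euclidean unless marked, and $y_+:=\max\{y,0\}$. The directional derivative and Clarke's generalized Jacobian of $F$ are $F'(\lambda;d)$ and $\partial F(\lambda)$. The standard properties (P1)–(P4) that we use are stated in the Appendix.

### 1.4 Organization

Section 2 states the algorithm and proves convergence of the directions. Global convergence is established in Sect. 3, and sharpness of (1.3) in Sect. 4. Section 5 treats arbitrary backtracking factors, and Sect. 6 concludes.

## 2 Solving ICPs with damped Newton steps

The following assumption is in force throughout. It holds for (1.1) by (P4).

**Assumption 2.1** The map $F:\mathbb R^m\to\mathbb R^m$ is semismooth and is the gradient of a convex function $f$.

In particular, every $J\in\partial F(\lambda)$ is symmetric positive semidefinite.

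### 2.1 Line search algorithm

For $\epsilon\ge0$, let

$$
\phi_\epsilon(y,z):=y+z-\|(y,z)\|-\frac{(\epsilon-\|(y,z)\|)_+^2}{2\epsilon},
$$

where the last term is omitted if $\epsilon=0$. Up to sign, $\phi_0$ is the Fischer–Burmeister function. For $\epsilon>0$, the function $\phi_\epsilon$ is $C^1$, equals $\phi_0$ outside the open disc of radius $\epsilon$, and satisfies $0\le\phi_0-\phi_\epsilon\le\epsilon/2$. (Smoothing $\phi_0$ is a standard device; see, e.g., [8].) Define

$$
\Phi_{[j]}(\lambda):=\begin{cases}F_{[j]}(\lambda)&j\in\mathcal E\\ \phi_\epsilon(\lambda_{[j]},F_{[j]}(\lambda))&j\in\mathcal I\end{cases}
\qquad\text{and}\qquad\Psi(\lambda):=\tfrac12\|\Phi(\lambda)\|^2 .
$$

The Newton matrices at $\lambda$ form the set

$$
\mathcal H(\lambda):=\{D_\lambda+D_FJ:\ J\in\partial F(\lambda)\}.
$$

Here $D_\lambda$ and $D_F$ are diagonal. Their $j$th entries are $(0,1)$ for $j\in\mathcal E$, and

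$$
(D_{\lambda[jj]},D_{F[jj]})=(1,1)-\frac{(\lambda_{[j]},F_{[j]}(\lambda))}{\max\{\|(\lambda_{[j]},F_{[j]}(\lambda))\|,\epsilon\}}\quad\text{for } j\in\mathcal I.\tag{2.1}
$$

If the denominator vanishes, then the quotient may be any vector of norm at most one. Each pair thus lies in the unit disc centered at $(1,1)$, so its entries lie in $[0,2]$ and sum to at least $2-\sqrt2$.

**Definition 2.1** (Corners and regular points) A point $\lambda$ is a *corner* if $\epsilon=0$ and $\lambda_{[j]}=F_{[j]}(\lambda)=0$ for some $j\in\mathcal I$. It is *regular* if it is not a corner and all matrices in $\mathcal H(\lambda)$ are nonsingular.

There are no corners if $\mathcal I=\emptyset$ or $\epsilon>0$. Away from corners, $D_\lambda$ and $D_F$ are continuous.

> **Algorithm 1:** Damped Semismooth Newton Method
>
> Choose $\lambda^0$, $\sigma\in(0,1)$, and trial steplengths $1=\tau_0>\tau_1>\cdots$ tending to zero. For $k=0,1,\dots$:
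>
> 1. If $\Phi(\lambda^k)=0$, stop.
> 2. Choose $H^k=D^k_\lambda+D^k_FJ^k\in\mathcal H(\lambda^k)$ and solve $H^kd^k=-\Phi(\lambda^k)$.
> 3. Let $t_k$ be the first trial steplength $t$ with $\Psi(\lambda^k+td^k)\le(1-\sigma t)\Psi(\lambda^k)$.
> 4. Set $\lambda^{k+1}=\lambda^k+t_kd^k$.

We write

$$
\rho:=\liminf_{r\to\infty}\tau_{r}/\tau_{r-1}.
$$

With $\tau_r=\rho^r$ and $\epsilon=0$, this is the merit function version of [1, Algorithm 1], without its stopping tolerances and its gradient fallback.

A *run* is a sequence generated by Algorithm 1 in which every $H^k$ is nonsingular and every line search terminates. It is finite only if it ends at a zero of $\Phi$. The line search terminates if $F$ is $C^1$ near $\lambda^k$, as is assumed in [1, Sect. 3.1]. Lemma 2.2 shows that termination can be arranged at every regular point.

### 2.2 Convergence of the Newton directions

We first extract a symmetric local model. Let $\bar\lambda$ be regular with $\Phi(\bar\lambda)\ne0$. With all quantities evaluated at $\bar\lambda$, put

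$$
S:=\{j:D_{F[jj]}>0\},\qquad\Theta:=D_{F[SS]}^{-1}D_{\lambda[SS]},\qquad e:=D_{F[SS]}^{-1}\Phi_{[S]}.
$$

For $j\notin S$, (2.1) gives $\bar\lambda_{[j]}=0$, $D_{\lambda[jj]}=1$, and $\Phi_{[j]}=0$. Hence $e\ne0$. We identify vectors in $\mathbb R^S$ with their extensions by zero, and define

$$
M(J):=\Theta+J_{[SS]},\qquad G(u):=\Theta u+F'(\bar\lambda;u)_{[S]},\qquad\nu(u):=\sqrt{u^TG(u)}.
$$

**Lemma 2.1** *There are $c_1,c_2>0$ such that $c_1I\preceq M(J)\preceq c_2I$ for all $J\in\partial F(\lambda)$ with $\lambda$ near $\bar\lambda$. The function $\frac12\nu^2$ is strongly convex with modulus $c_1$ and has gradient $G$. Moreover,*

$$
G(u)^Tu'\le\nu(u)\,\nu(u')\quad\text{for all } u,u'\in\mathbb R^S.\tag{2.2}
$$

*Proof* A matrix in $\mathcal H(\bar\lambda)$ is block triangular with diagonal blocks $D_{F[SS]}M(J)$ and $I$. Thus the positive semidefinite matrix $M(J)$ is nonsingular for each $J\in\partial F(\bar\lambda)$. The first claim follows from (P1).

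For $t>0$, consider the function

$$
u\mapsto\tfrac12u^T\Theta u+t^{-2}\big(f(\bar\lambda+tu)-f(\bar\lambda)-tF(\bar\lambda)^Tu\big).
$$

It vanishes at zero, and on any given ball it is strongly convex with modulus $c_1$ for small $t$. By (P2), its gradient converges to $G$ uniformly on bounded sets as $t\downarrow0$. The functions therefore converge to a function with gradient $G$ that is strongly convex with modulus $c_1$. Since $G$ is positively homogeneous, this limit is $\frac12\nu^2$.

Finally, the gradient inequality between $u$ and $\theta u'$ gives $\theta G(u)^Tu'\le\frac12\nu(u)^2+\frac12\theta^2\nu(u')^2$ for all $\theta>0$. Dividing by $\theta$ and taking the infimum yields (2.2). □

The next lemma recovers the direction of Pang [10].

**Lemma 2.2** *If $\lambda^k$ is regular and $\Phi(\lambda^k)\ne0$, then the line search terminates for a suitable $J^k\in\partial F(\lambda^k)$.*

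*Proof* Take $\bar\lambda=\lambda^k$. By strong convexity, $G(d)=-e$ has a solution, and it satisfies $D_\lambda d+D_FF'(\bar\lambda;d)=-\Phi(\bar\lambda)$. By (P2), we can choose $J^k$ with $J^kd=F'(\bar\lambda;d)$. Then $d^k=d$ and $\Psi'(\bar\lambda;d)=-2\Psi(\bar\lambda)<-\sigma\Psi(\bar\lambda)$. □

We now prove the main structural result. It makes no use of the line search.

**Theorem 2.1** *Let $\lambda^{k+1}=\lambda^k+t_kd^k$, where $H^kd^k=-\Phi(\lambda^k)$ with $H^k\in\mathcal H(\lambda^k)$, and the $t_k>0$ are arbitrary. Suppose that $\lambda^k\to\bar\lambda$, where $\bar\lambda$ is regular and $\Phi(\bar\lambda)\ne0$. Then $s_k:=\sum_{l\ge k}t_l$ is finite and, with $v:=G^{-1}(e)$,*

$$
d^k\to-v\qquad\text{and}\qquad\lambda^k=\bar\lambda+s_kv+o(s_k).
$$

*Proof* All statements below concern large $k$. By regularity and (P1), the directions are bounded. Put $M_k:=M(J^k)$ and $p^k:=M_k^{-1}e$. The rows of the Newton equation outside $S$, and then those in $S$, give

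$$
d^k_{[j]}\to0\ \text{ for } j\notin S\qquad\text{and}\qquad d^k_{[S]}=-p^k+o(1).\tag{2.3}
$$

Since $e^Tp^k\ge\|e\|^2/c_2$ and $e^T\lambda^k_{[S]}$ converges, the steplengths are summable. Thus

$$
\lambda^k-\bar\lambda=-\sum_{l\ge k}t_ld^l,\tag{2.4}
$$

and it suffices to show that $p^k\to v$.

Let $u^k:=(\lambda^k-\bar\lambda)_{[S]}$ and $\nu_k:=\nu(u^k)$. By (2.3) and (2.4), each of $\|u^k\|$, $e^Tu^k$, and $\nu_k$ lies between two fixed positive multiples of $s_k$. The components of $\lambda^k-\bar\lambda$ outside $S$ are $o(s_k)$. Semismoothness and the Lipschitz continuity of $F'(\bar\lambda;\cdot)$ therefore give

$$
M_ku^k=G(u^k)+o(s_k).\tag{2.5}
$$

We measure the alignment of $u^k$ with $v$ through

$$
\gamma_k:=\frac{e^Tu^k}{\nu_k}>0,\qquad w^k:=\frac{\gamma_k}{\nu_k}u^k,\qquad\gamma_*:=\nu(v).
$$

Then $e^Tw^k=\nu(w^k)^2=\gamma_k^2$. The strongly convex function $\frac12\nu(w)^2-e^Tw$ has value $-\frac12\gamma_k^2$ at $w^k$ and attains its minimum $-\frac12\gamma_*^2$ at $v$. Hence

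$$
c_1\|w^k-v\|^2\le\gamma_*^2-\gamma_k^2\le c_1^{-1}\|G(w^k)-e\|^2.\tag{2.6}
$$

Since $M_k$ is symmetric, $(M_ku^k)^Tp^k=e^Tu^k$. Together with (2.2), (2.3), and (2.5), this gives

$$
\nu_{k+1}\ge\frac{G(u^k)^Tu^{k+1}}{\nu_k}=\nu_k-t_k(\gamma_k+o(1)).
$$

Also, $e^Tu^{k+1}=\gamma_k\nu_k-t_k(e^Tp^k+o(1))$. Multiplying the inequality by $\gamma_k$ and subtracting this identity, we obtain

$$
\nu_{k+1}(\gamma_k-\gamma_{k+1})\ge t_k\big(e^Tp^k-\gamma_k^2+o(1)\big).\tag{2.7}
$$

By (2.5), $M_kw^k=G(w^k)+o(1)$. Therefore

$$
e^Tp^k-\gamma_k^2=(p^k-w^k)^TM_k(p^k-w^k)+o(1)\ge c_2^{-1}\|e-G(w^k)\|^2+o(1).
$$

Combining this with (2.6) and (2.7) yields

$$
\gamma_k-\gamma_{k+1}\ge\frac{t_k}{\nu_{k+1}}\Big(\frac{c_1}{c_2}(\gamma_*^2-\gamma_k^2)+o(1)\Big).\tag{2.8}
$$

Suppose that $\gamma_*^2-\gamma_k^2\ge\eta>0$ infinitely often. Choose such an index $k$ from which the error term in (2.8) stays below $c_1\eta/(2c_2)$ in absolute value. By induction, $\gamma_l$ decreases for $l\ge k$ and, for some constant $c_3>0$,

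$$
\gamma_l-\gamma_{l+1}\ge c_3\frac{t_l}{s_{l+1}}\ge c_3\log\frac{s_l}{s_{l+1}} .
$$

The right-hand sides have an infinite sum because $s_l\to0$. This contradicts $\gamma_l>0$.

Thus $\gamma_k\to\gamma_*$, and $w^k\to v$ by (2.6). Finally, $M_k(p^k-w^k)=e-G(w^k)+o(1)\to0$, so $p^k\to v$. □

Inequality (2.8) says that a misalignment with $v$ grows under Newton steps of any length. Iterates that reach $\bar\lambda$ in the limit must therefore arrive along $v$.

## 3 Global convergence above a threshold

### 3.1 Regular accumulation points

We measure the size of the kink at a regular point by

$$
\chi(\lambda):=\max\big\{z^T(H-\tilde H)H^{-1}z:\ \|z\|=1,\ \ H,\tilde H\in\mathcal H(\lambda)\big\}\ge0.
$$

When $t_k<1$, let $\hat t_k$ be the last steplength rejected in iteration $k$. The next lemma quantifies the window described in Sect. 1.1.

**Lemma 3.1** *Suppose that an infinite run has a regular accumulation point $\bar\lambda$ with $\Phi(\bar\lambda)\ne0$. Then $\lambda^k\to\bar\lambda$, $\chi(\bar\lambda)>0$, and*

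$$
\limsup_{k\to\infty}\frac{s_k}{\hat t_k}\le1-\frac{2-\sigma}{2\chi(\bar\lambda)}.\tag{3.1}
$$

*Proof* The values $\Psi(\lambda^k)$ decrease to $\bar\Psi:=\Psi(\bar\lambda)>0$, so the acceptance test gives $\sum t_k<\infty$. On some ball of radius $R$ about $\bar\lambda$, all Newton directions have norm at most some $C$. Once $\|\lambda^k-\bar\lambda\|+Cs_k<R$, all later iterates remain in this ball and have summable displacements. Hence $\lambda^k\to\bar\lambda$, and Theorem 2.1 applies. Moreover, $\hat t_k$ exists for large $k$ and tends to zero.

Consider the Lipschitz function $h_k(t):=\Psi(\lambda^k+td^k)$ on $[0,\hat t_k]$, and write $y=\lambda^k+td^k$. By (P2), its right derivative is $h_k'(t)=\Phi(y)^T\tilde Hd^k$ for some $\tilde H\in\mathcal H(y)$. Uniformly in $t$,

$$
h_k'(t)=-2\bar\Psi+\Phi(\lambda^k)^T(\tilde H-H^k)d^k+o(1).\tag{3.2}
$$

Since $d^k=-(H^k)^{-1}\Phi(\lambda^k)$, property (P1) bounds the middle term by $2\bar\Psi\chi(\bar\lambda)+o(1)$.

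Fix $\eta\in(0,1)$. For $0\le t\le(1-\eta)s_k$, Theorem 2.1 gives $(y-\bar\lambda)/(s_k-t)\to v$ uniformly. By semismoothness, $Jd^k\to-F'(\bar\lambda;v)$ uniformly over these $t$ and all $J\in\partial F(y)$. This includes $J^k$, at $t=0$. On this range, the middle term of (3.2) is therefore $o(1)$.

Integrating, and using the rejection of $\hat t_k$, we find that

$$
-\sigma<\frac{h_k(\hat t_k)-h_k(0)}{\hat t_k\,h_k(0)}\le-2+2\chi(\bar\lambda)\Big(1-(1-\eta)\frac{s_k}{\hat t_k}\Big)_++o(1).
$$

This forces $\chi(\bar\lambda)>0$. Letting $k\to\infty$ and then $\eta\to0$ gives (3.1). □

**Theorem 3.1** *Let $\bar\lambda$ be a regular accumulation point of an infinite run. If $2\chi(\bar\lambda)(1-\rho)<2-\sigma$, then $\Phi(\bar\lambda)=0$. In particular, if $\tau_r/\tau_{r-1}\to1$, then every regular accumulation point is a zero of $\Phi$.*

*Proof* Otherwise Lemma 3.1 applies. Since $s_k>t_k$ and $t_k\to0$, the left-hand side of (3.1) is at least $\rho$, which contradicts the hypothesis. □

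If $F$ is $C^1$ near $\bar\lambda$, then $\chi(\bar\lambda)=0$, and we recover the classical conclusion for every $\rho$.

### 3.2 Strongly concave dual functions

The remaining convergence results use the following assumption.

**Assumption 3.1** There are $0<\mu\le L$ such that $\mu I\preceq J\preceq LI$ for all $\lambda$ and all $J\in\partial F(\lambda)$.

For (1.1), this means that the dual function is strongly concave. It holds, for example, if one block is unconstrained and its matrix $A_i$ has full row rank. It fails if all the $\mathcal X_i$ are bounded, although Theorem 3.1 still applies in that case.

Under Assumption 3.1, the ICP has a unique solution $\lambda^*$. Put $\kappa:=L/\mu$ and

$$
\bar\chi:=\begin{cases}\dfrac{(\kappa+1)^2}{8\kappa}&\text{if }\mathcal I=\emptyset,\\[2mm](2+\sqrt2)(\kappa-1)\sqrt{1+L^2}&\text{otherwise.}\end{cases}
$$

The first case of part (ii) below is a special case of Strang's bound for Jordan products [16]. We include a short proof.

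**Lemma 3.2** *Suppose that Assumption 3.1 holds. Then:*

(i) *All Newton matrices are nonsingular, every run converges, and $\Phi$ has at most one zero.*

(ii) *$\chi(\lambda)\le\bar\chi$ at every point that is not a corner.*

(iii) *If $\mathcal I=\emptyset$ and $F$ is piecewise affine, then every run with limit $\lambda^*$ is finite.*

*Proof* (i) Suppose that $d^Ty\ge\mu\|d\|^2$, $\|y\|\le L\|d\|$, and $z=D_\lambda d+D_Fy$, where the diagonal pairs lie in the unit disc about $(1,1)$. If $d_{[j]}y_{[j]}>0$, then $|z_{[j]}|\ge(2-\sqrt2)\min\{|d_{[j]}|,|y_{[j]}|\}$. In every case, therefore,

$$
(2-\sqrt2)\,d_{[j]}y_{[j]}\le|z_{[j]}|\,\|(d_{[j]},y_{[j]})\|.
$$

Summing and applying the Cauchy–Schwarz inequality gives

$$
\|d\|\le\Gamma\|z\|,\qquad\text{where}\quad\Gamma:=\frac{\sqrt{1+L^2}}{(2-\sqrt2)\mu}.\tag{3.3}
$$

With $y=Jd$, this shows that $\|H^{-1}\|\le\Gamma$ for every Newton matrix. The acceptance test implies $\|\Phi(\lambda^{k+1})\|\le(1-\sigma t_k/2)\|\Phi(\lambda^k)\|$. Hence $\sum t_k\|d^k\|\le2\Gamma\|\Phi(\lambda^0)\|/\sigma$, and the run converges.

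If $\epsilon=0$, the only zero of $\Phi$ is $\lambda^*$. If $\epsilon>0$, the mean value theorem for $\phi_\epsilon$ lets us apply (3.3) with $d=\lambda-\lambda'$, $y=F(\lambda)-F(\lambda')$, and $z=\Phi(\lambda)-\Phi(\lambda')$. Thus $\Phi$ is injective.

(ii) In general, $\chi(\lambda)\le\|D_F\|(L-\mu)\Gamma\le2(L-\mu)\Gamma$, which is the second value of $\bar\chi$. Now let $\mathcal I=\emptyset$, so that $\mathcal H=\partial F$. For a unit vector $z$, put $a:=\tilde Jz/\mu$ and $a':=LJ^{-1}z$. Both are images of $z$ under symmetric matrices with eigenvalues in $[1,\kappa]$. Hence $\|a\|^2\le(\kappa+1)a^Tz-\kappa$, and likewise for $a'$. With $\theta:=(a+a')^Tz$,

$$
2\kappa\,z^T\tilde JJ^{-1}z=\|a+a'\|^2-\|a\|^2-\|a'\|^2\ge\theta^2-(\kappa+1)\theta+2\kappa\ge2\kappa-\tfrac14(\kappa+1)^2 .
$$

Thus $1-z^T\tilde JJ^{-1}z\le(\kappa+1)^2/(8\kappa)$.

(iii) Near $\lambda^*$, we have $F(\lambda)=J(\lambda-\lambda^*)$ for every $J\in\partial F(\lambda)$. The unit step reaches $\lambda^*$ and is accepted. □

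**Theorem 3.2** *Suppose that Assumption 3.1 holds and that $2\bar\chi(1-\rho)<2-\sigma$, which is (1.3) when $\mathcal I=\emptyset$. Then every run has the following properties.*

(i) *If $\mathcal I=\emptyset$, it converges to $\lambda^*$. If $F$ is also piecewise affine, as it is for (1.1), the run is finite.*

(ii) *If $\epsilon>0$, it converges to the unique zero of $\Phi$. At this point, the unrounded residual has maximum norm at most $\epsilon/2$. The point equals $\lambda^*$ if $\lambda^*_{[j]}+F_{[j]}(\lambda^*)\ge\epsilon$ for all $j\in\mathcal I$.*

(iii) *If $\epsilon=0$, it converges either to $\lambda^*$ or to a corner that has no neighborhood on which $F$ is $C^1$.*

*Proof* By Lemma 3.2 and Theorem 3.1, the run converges to a zero of $\Phi$ or to a corner. Parts (i) and (ii) follow from Lemma 3.2 and the properties of $\phi_\epsilon$.

For (iii), suppose that the limit is not a zero and that $F$ is $C^1$ near it. Then $\Psi$ is $C^1$ there, with $\nabla\Psi=H^T\Phi$ [2]. The directions are bounded and $\nabla\Psi(\lambda^k)^Td^k=-2\Psi(\lambda^k)$, so the accepted steplengths are bounded away from zero. This forces $\Psi(\lambda^k)\to0$, a contradiction. □

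## 4 A QP on which the line search stalls

We now show that (1.3) cannot be improved. Fix $\kappa>3$ and put $\chi_\kappa:=(\kappa+1)^2/(8\kappa)$. Define $\alpha\in(\pi/3,\pi/2)$ by $\cos^2\alpha=(\kappa-3)/(4(\kappa-1))$. Let $\mathcal K\subset\mathbb R^2$ be the convex cone with edges $a_i$ and corresponding outward normals $n_i$, where

$$
\begin{aligned}
a_1&=(\sin\alpha,-\cos\alpha),&n_1&=(\cos\alpha,\sin\alpha),\\
a_2&=(\cos\alpha,-\sin\alpha),&n_2&=(-\sin\alpha,-\cos\alpha).
\end{aligned}
$$

Put

$$
w:=(\cos\alpha)\,n_1+\frac{\sin\alpha}{\kappa}\,a_1=\Big(\frac{\kappa+1}{4\kappa},\ \frac{\kappa-1}{\kappa}\sin\alpha\cos\alpha\Big)\qquad\text{and}\qquad\bar\lambda:=(-w_{[1]},2).
$$

Consider the problem, in the variables $x_1,x_2\in\mathbb R^2$,

$$
\min\ \tfrac12\|x_1\|^2+\tfrac1{2(\kappa-1)}\|x_2\|^2-\bar\lambda^T(x_1+x_2)\quad\text{s.t. }\ x_1+x_2=(-1,0),\ \ x_2\in\mathcal K.\tag{4.1}
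$$

With $y=\bar\lambda-\lambda$ and $\Pi_{\mathcal K}$ denoting projection onto $\mathcal K$, we have

$$
F(\lambda)=(-1,0)-y-(\kappa-1)\Pi_{\mathcal K}(y).
$$

Thus Assumption 3.1 holds with $\mu=1$ and $L=\kappa$.

**Theorem 4.1** *Consider either of the following cases.*

(i) *The problem is (4.1), and $\chi:=\chi_\kappa$.*

(ii) *The problem is (4.1) with "$\le$" in the coupling constraints, $\epsilon\in[0,1]$, and $\chi:=\frac45\chi_\kappa$.*

*Suppose that*

$$
\tau_r/\tau_{r-1}\le1-(2-\sigma)/(2\chi)\tag{4.2}
$$

*for infinitely many $r$. Then, from uncountably many starting points, Algorithm 1 generates a run that converges to $\bar\lambda$, although $\Phi(\bar\lambda)\ne0$. The map $F$ is affine near every iterate of these runs.*

*Proof* On the open quadrant $C_i:=\{y:a_i^Ty>0,\ n_i^Ty>0\}$, we have $\Pi_{\mathcal K}(y)=a_ia_i^Ty$. The corresponding Jacobian of $F$ is $J_i:=I+(\kappa-1)a_ia_i^T$. By definition, $w\in C_1$. Also $-w\in C_2$, since $n_2^Tw<0$ and $a_2^Tw=-\frac{\kappa-1}{2\kappa}\cos\alpha$. Direct calculation gives

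$$
J_1w=(1,0)\qquad\text{and}\qquad J_2w=(1-\chi_\kappa,\ \zeta)\ \text{ with }\zeta>0.
$$

For $\xi\in(0,\frac12]$, let $\lambda(\xi):=\bar\lambda-\frac{\xi}{1-\xi}w$ and $d:=\frac1{1-\xi}w$. For $t\in[0,1]$,

$$
-(1-\xi)\,F(\lambda(\xi)+td)=\big(1-t+\chi_\kappa(t-\xi)_+,\ -\zeta(t-\xi)_+\big).\tag{4.3}
$$

The first component of $\lambda(\xi)+td$ is $-\frac{1-t}{1-\xi}w_{[1]}$, and the second is at least one. For $t\le\xi$, both pairs $(\lambda_{[j]},F_{[j]})$ have norm at least one, so the rounding is inactive. In both cases, therefore,

$$
\Phi(\lambda(\xi)+td)=(1-t)\Phi(\lambda(\xi))\quad\text{for }0\le t\le\xi,
$$

and only the first component of this vector is nonzero. It follows that $d$ is the Newton direction, that every $t\le\xi$ is acceptable, and that $\Phi(\bar\lambda)\neq0$. A step $t<\xi$ leads to $\lambda\big(\frac{\xi-t}{1-t}\big)$.

We claim that, for $\xi<t\le1$,

$$
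\frac{\Psi(\lambda(\xi)+td)}{\Psi(\lambda(\xi))}>\big(1-t+\chi(t-\xi)\big)^2\ge1-2t+2\chi(t-\xi).\tag{4.4}
$$

In case (i), this follows from (4.3) and $\zeta>0$. In case (ii), let $\psi(y,z):=y+z+\|(y,z)\|$, which is convex and positively homogeneous. Since $\phi_\epsilon\le\phi_0$,

$$
\begin{aligned}
-(1-\xi)\,\Phi_{[1]}(\lambda(\xi)+td)&\ge\psi\big((1-t)w_{[1]},\ 1-t+\chi_\kappa(t-\xi)\big)\\
&\ge(1-t)\,\psi(w_{[1]},1)+\chi_\kappa(t-\xi)\,\partial_z\psi(w_{[1]},1).
\end{aligned}
$$

At $t=0$, the left-hand side equals $\psi(w_{[1]},1)$. Because $0<w_{[1]}<\frac13$, we have $\partial_z\psi(w_{[1]},1)>1.94$ and $\psi(w_{[1]},1)<2.39$. The ratio of these quantities exceeds $\frac45$, which proves (4.4).

Let $r$ satisfy (4.2) with $\tau_r<\frac12$. If $\xi=\tau_r$, then $2\chi(t-\xi)\ge(2-\sigma)t$ for all $t\ge\tau_{r-1}$. By (4.4), the trials $\tau_0,\dots,\tau_{r-1}$ are all rejected. Rejection is a strict inequality, so there is $\eta_r>0$ such that the line search returns $\tau_r$ for every $\xi\in[\tau_r,\tau_r+\eta_r]$.

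Choose such indices $r_0<r_1<\cdots$ growing fast enough that $t_k:=\tau_{r_k}$ satisfies $\sum_kt_k\le\frac12$ and $\sum_{l>k}t_l\le\eta_{r_k}$ for all $k$. Set

$$
\xi_k:=1-\prod_{l\ge k}(1-t_l).\tag{4.5}
$$

Then $t_k<\xi_k\le t_k+\eta_{r_k}$ and $\xi_{k+1}=(\xi_k-t_k)/(1-t_k)$. The run from $\lambda(\xi_0)$ is therefore $\{\lambda(\xi_k)\}$, which converges to $\bar\lambda$. Every infinite subsequence of $\{r_k\}$ gives a different such run, and hence a different starting point. □

Theorems 3.2 and 4.1 together give the following characterization.

**Corollary 4.1** *Consider instances of (1.1) that satisfy Assumption 3.1.*

(i) *Let $\kappa>3$ and $\tau_r=\rho^r$ with $\rho\in(0,1)$. Every run on every equality-coupled instance with $L/\mu\le\kappa$ reaches $\lambda^*$ if and only if (1.3) holds.*

(ii) *For a given sequence $\{\tau_r\}$, every run on every equality-coupled instance converges to a zero of $\Phi$ if and only if $\tau_r/\tau_{r-1}\to1$. The same holds for inequality-coupled instances with any fixed $\epsilon\in(0,1]$.*

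## 5 Convergence with an arbitrary backtracking factor

In this section, $F$ comes from (1.1), Assumption 3.1 holds, $\rho\in(0,1)$ is arbitrary, and either $\mathcal I=\emptyset$ or $\epsilon>0$. Fix finitely many hyperplanes, independent of $b$, such that $F$ is affine on each cell of their arrangement. Let $\mathcal U$ be their union.

A run *stalls* if its limit $\bar\lambda$ is not a zero of $\Phi$. Choose $\vartheta\in(\rho,1)$ with $2\bar\chi(1-\vartheta)<2-\sigma$. By Lemmas 3.1 and 3.2, a stalling run satisfies

$$
\bar\lambda\in\mathcal U\qquad\text{and}\qquad s_k\le\vartheta\,\hat t_k\ \text{ for all large }k.\tag{5.1}
$$

### 5.1 Almost every right-hand side

For coupling equalities, the alignment in Theorem 2.1 is exact.

**Lemma 5.1** *If $\mathcal I=\emptyset$, then all sufficiently late iterates of a stalling run lie on the ray $\{\bar\lambda+\theta v:\theta>0\}$.*

*Proof* We use the notation from the proof of Theorem 2.1. For large $k$, we have $F(\lambda^k)=e+G(u^k)$ and $M_ku^k=G(u^k)$ exactly. Hence $u^{k+1}=(1-t_k)u^k-t_kp^k$. By (2.2), $\nu_{k+1}\ge(1-t_k)\nu_k-t_k\gamma_k$, so

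$$
\nu_{k+1}(\gamma_k-\gamma_{k+1})\ge t_k(e^Tp^k-\gamma_k^2)=t_k(p^k-w^k)^TM_k(p^k-w^k)\ge0.
$$

Thus $\gamma_k$ is eventually nonincreasing. It is also at most $\gamma_*$ and converges to $\gamma_*$. Therefore $\gamma_k=\gamma_*$ for large $k$, and $w^k=v$ by (2.6). □

Along this ray, the line search computes a greedy expansion of the remaining distance, similar to the expansions of Rényi [14]. Condition (5.1) requires that the expansion avoid a gap at every scale.

**Lemma 5.2** *Let $\Sigma$ be the set of values $\xi_0$ obtained from (4.5) by summable sequences $t_k\in\{\rho,\rho^2,\dots\}$ such that $\xi_k\le\vartheta t_k/\rho$ for all $k$. Then $\Sigma$ has Lebesgue measure zero.*

*Proof* For $\xi\in(0,1)$, let $t(\xi)$ be the largest power of $\rho$ strictly below $\xi$, and put $T(\xi):=(\xi-t(\xi))/(1-t(\xi))$. If $\xi_0\in\Sigma$, then $t_k=t(\xi_k)$ and $\xi_{k+1}=T(\xi_k)$. This orbit tends to zero and avoids every interval $(\vartheta\rho^r,\rho^r]$.

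Decreasing $\xi_k$ within $(0,\xi_k]$ decreases each earlier value $\xi_l=t_l+(1-t_l)\xi_{l+1}$ but keeps it above $t_l$. Hence $T^k$ maps an interval with right endpoint $\xi_0$ and length at most $\xi_k$ affinely onto $(0,\xi_k]$. The part mapped onto $(\vartheta t_k,t_k]$ is disjoint from $\Sigma$ and has relative length at least $(1-\vartheta)\rho$. No point of $\Sigma$ is therefore a density point, and the Lebesgue density theorem gives the result. □

**Theorem 5.1** *Consider (1.1) with $\mathcal I=\emptyset$ under Assumption 3.1, and let $\tau_r=\rho^r$ with any $\rho\in(0,1)$. Fix a point $\lambda^0$ at which $F$ is differentiable. Then, for almost every $b\in\mathbb R^m$, every line search terminates and Algorithm 1 reaches $\lambda^*$ in finitely many steps.*

*Proof* Each piece of $F$ has the form $b+J\lambda+c$, with $J$ and $c$ independent of $b$. Its zero is $z(b):=-J^{-1}(b+c)$.

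There are countably many finite histories of pieces and steplengths. A history of length $k\ge1$ defines an affine function $\lambda^k(b)$ with linear part $-W_k$, where

$$
W_0=0,\qquad W_{l+1}=(1-t_l)W_l+t_l(J^l)^{-1}\succ0.
$$

The vectors $b$ for which any of these functions takes a value in $\mathcal U$ thus form a null set, which we discard. For every remaining $b$, the map $F$ is affine near each iterate, so all line searches terminate. By Lemma 3.2, the run is finite unless it stalls.

Suppose that it stalls. By Lemma 5.1, the late iterates approach $\bar\lambda$ along a ray, and this ray is not contained in any of the hyperplanes. From some index $K\ge1$ on, they therefore lie in one cell, whose piece has a zero $z(b)$. With $\xi_k$ defined by (4.5),

$$
\bar\lambda=(1-\xi_K)\lambda^K(b)+\xi_Kz(b).
$$

Since $\xi_k\le s_k$, condition (5.1) gives $\xi_K\in\Sigma$ once $K$ is large enough.

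Let $\{\ell=0\}$, with $\ell$ affine, be one of the hyperplanes through $\bar\lambda$. Since $\ell(\lambda^K(b))\ne0$,

$$
\frac{\ell(\lambda^K(b))}{\ell(\lambda^K(b))-\ell(z(b))}=\xi_K\in\Sigma.\tag{5.2}
$$

For a fixed history, piece, and hyperplane, the left-hand side is a rational function of $b$. It cannot be identically equal to a number $\xi\in(0,1)$, because $(1-\xi)\ell(\lambda^K(b))+\xi\ell(z(b))$ has the nonzero gradient $-((1-\xi)W_K+\xi J^{-1})\nabla\ell$. A nonconstant rational function has a nonzero gradient almost everywhere, so its preimage of a null set is null. By Lemma 5.2, each of the countably many conditions (5.2) holds only on a null set. □

### 5.2 Randomly shifted trial steplengths

A random shift gives a guarantee for every right-hand side, and it also covers coupling inequalities.

**Theorem 5.2** *Consider (1.1) under Assumption 3.1, with $\mathcal I=\emptyset$ or $\epsilon>0$, and let $\rho\in(0,1)$. In iteration $k$, choose $J^k$ by a fixed measurable rule as in Lemma 2.2, and use the trial steplengths $1,\rho^{U_k},\rho^{U_k+1},\dots$, where the $U_k$ are independent and uniform on $(0,1)$. Then, from every starting point, the iterates converge almost surely to the zero of $\Phi$.*

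*Proof* The proofs of Lemmas 3.1 and 3.2 apply to each realization, since $\hat t_k\le t_k/\rho$. Thus a stalling run satisfies (5.1).

For such a run, some hyperplane of the arrangement through $\bar\lambda$ is transversal to $v$. Otherwise, since the Jacobians of adjacent cells agree on vectors parallel to their common facet, $Jv$ would be the same for all pieces at $\bar\lambda$. The middle term of (3.2) would then be $o(1)$ on all of $[0,\hat t_k]$, and $\hat t_k$ would be accepted.

Fix any hyperplane of the arrangement. Let $\theta_k$ be the value of $t$ at which $\lambda^k+td^k$ meets it, if this value is unique and lies in $(0,\vartheta]$. In all other cases, including after termination, put $\theta_k:=\vartheta$. The number $\theta_k$ is determined before $U_k$ is drawn. Conditionally on the past, a trial steplength lies in

$$
[\vartheta^{-1/3}\theta_k,\ \vartheta^{-2/3}\theta_k]\tag{5.3}
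$$

with the constant positive probability $\min\{1,\log\vartheta/(3\log\rho)\}$. Almost surely, this happens infinitely often for each of the finitely many hyperplanes.

If the run stalls, then for a transversal hyperplane through $\bar\lambda$, Theorem 2.1 gives $\theta_k/s_k\to1$. For large $k$, a trial steplength $t$ in (5.3) then satisfies $t_k<s_k<t<s_k/\vartheta$. Hence $\hat t_k\le t<s_k/\vartheta$, contrary to (5.1). Stalling therefore has probability zero. □

## 6 Conclusion

For strictly convex, equality-coupled QPs with a strongly concave dual and $\kappa>3$, condition (1.3) describes exactly when geometric backtracking on the residual is globally convergent. The proof rests on the fact that damped Newton iterates can approach a regular nonsolution from only one direction. It also gives two ways to obtain convergence without knowing $\kappa$: let the ratios of successive trial steplengths tend to one, or shift the trial steplengths at random. Both apply to coupling inequalities when the Fischer–Burmeister function is rounded.

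We have not determined whether the corner limits permitted by Theorem 3.2(iii) actually occur, nor the sharp threshold for coupling inequalities.

## Appendix: Differentiability properties of $F$

Let $F$ be locally Lipschitz and directionally differentiable. The set $\partial F(\lambda)$ is the convex hull of all limits of Jacobians at points of differentiability tending to $\lambda$. We use the following standard facts; see [3, Chaps. 4 and 7] and [12].

- **(P1)** The sets $\partial F(\lambda)$ are nonempty and compact, and the map $\partial F$ is locally bounded and upper semicontinuous.
- **(P2)** The map $F'(\lambda;\cdot)$ is Lipschitz and positively homogeneous, and the difference quotients converge to it uniformly on bounded sets. For every $d$, there is $J\in\partial F(\lambda)$ with $F'(\lambda;d)=Jd$.
- **(P3)** The map $F$ is semismooth at $\lambda$ precisely when $J\delta-F'(\lambda;\delta)=o(\|\delta\|)$ as $\delta\to0$, uniformly over $J\in\partial F(\lambda+\delta)$. If $F$ is continuous and piecewise affine, then $J\delta=F'(\lambda;\delta)=F(\lambda+\delta)-F(\lambda)$ for all small $\delta$ and all such $J$.
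- **(P4)** For (1.1), each $x_i(\cdot)$ is the projection of an affine function of $\lambda$ onto $\mathcal X_i$ in the norm defined by $Q_i$. It is therefore continuous and piecewise affine, and so is $F$. Since the subproblem solutions are unique, $F$ is the gradient of the negative of the dual function, which is convex [7].
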